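# Radon Basis Pursuit Recovers Overlapping and Nested Cliques of Mixed Sizes under a Simplex-Free Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of weighted cliques from the frequencies they induce on $j$-subsets, $j\ge2$. Radon basis pursuit is known to succeed when the cliques have equal size and any two share at most $j-2$ vertices. We replace this hypothesis by a much weaker *simplex-free* condition: the cliques of each sign form a weak hierarchy of order $j$, and cliques of opposite signs share no $j$-set. Mixed sizes are allowed, and cliques of one sign may be nested or overlap heavily. Under this condition one weighted linear program recovers the signal exactly. With bounded noise, its error is at most the number of cliques times the noise level, times a constant depending only on $j$ and the largest size $k$. A second program, with $O(n^j)$ variables on $n$ vertices, has the same guarantee. When all sizes from $j$ to $k$ are allowed, the condition is the weakest hereditary one that admits any $j$ positive cliques and permits recovery by some method. Under the original hypothesis we determine the worst-case noisy error within a factor of six, for large networks and tolerance equal to the noise level.

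## 1 Introduction

We consider a network whose low order interactions are generated by hidden groups, or cliques. The observation at a set of $j$ vertices is the total weight of the cliques containing it. The Radon basis pursuit of [1, 2] recovers the cliques by linear programming, provided that they all have size $k$ and overlap in at most $j-2$ vertices. Three examples show what this guarantee leaves out.

**Motivating example 1 (Teams within Departments).** The groups of an organization have different sizes, and some contain others. For pairwise data, the hypothesis of [1] requires disjoint groups of equal size. The stage-wise procedure proposed there for mixed sizes has no recovery theorem.

**Motivating example 2 (Rankings with a Common Core).** Most users may agree on nearly all of their top $k$ items. The popular lists then overlap in far more than $j-2$ items.

**Motivating example 3 (Many Groups under Noise).** The noisy bound of [1, Theorem 3] requires $\alpha s<1$, where $s$ is the number of cliques and $\alpha$ is the irrepresentable constant. Under the overlap hypothesis we show that $\alpha=1-j/k$. For $k\ge2j$, that bound therefore covers only one clique.

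The problem behind these examples is to find which overlap patterns a linear program can resolve, robustly and for any number of cliques. For nonnegative weights, we show that it suffices to exclude one configuration on $j+1$ vertices. The objective that achieves this rewards the unobserved interactions of order $j+1$.

The excluded configuration comes from cluster analysis. For $j=2$, the families avoiding it are the *weak hierarchies* of Bandelt and Dress [3], who reconstructed them combinatorially from noiseless similarities with positive weights. Higher orders are studied in [4]. Lemma 1 below belongs to that theory, and our screening step is a noise-tolerant form of their cluster test. Our contributions are the convex objective and its dual certificate, the stability theory with its lower bounds, and the converse theorems. The use of dual certificates follows [5, 6].

Other work treats different regimes. Wang and Kleinberg [7] characterize when the hidden groups are the maximal cliques of the unweighted graph, which rules out nesting. Random hypergraphs are studied in [8] and, with mixed sizes, in [9]. To our knowledge, the earlier basis pursuit guarantee for mixed sizes, in [2], concerns disjoint cliques.

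Section 2 sets up the programs and explains why the usual normalization must be changed. Section 3 gives the exact recovery theorem and its converse. Section 4 treats noise and computation, and Section 5 gives examples. The proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Basis Construction

Let $V=\{1,\dots,n\}$, $2\le j<k\le n$ and $K=\binom kj$. A *clique* is a subset of $V$ of size between $j$ and $k$, and a *signal* is a real function $x$ on cliques. The letter $\rho$ always denotes a $j$-set. The measurement matrix and its adjoint, the discrete Radon transform, are

$$(Ax)(\rho)=\sum_{\tau\supseteq\rho}x_\tau,\qquad (A^*w)(\tau)=\sum_{\rho\subseteq\tau}w(\rho).$$

We observe $b=Ax_0+z$ with $\|z\|_\infty\le\epsilon$. The matrix of [1] consists of the columns of $A$ indexed by $k$-sets, divided by $\sqrt K$. Noise levels there are thus ours divided by $\sqrt K$.

### 2.2 Reconstruction Algorithms

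Give each clique the price

$$c(\tau)=\binom{|\tau|}{j}-\frac1k\binom{|\tau|}{j+1}\in(0,K],\tag{1}$$

and put $\|x\|_c=\sum_\tau c(\tau)|x_\tau|$. Our program is

$$\mathcal P_{c,\delta}:\qquad \min\|x\|_c\quad\text{subject to}\quad\|Ax-b\|_\infty\le\delta .$$

If only $k$-sets are allowed, the price is constant and this is the program $\mathcal P_{1,\delta}$ of [1].

To interpret (1), consider nonnegative signals with $Ax=b$. The first term contributes the fixed amount $\sum_\rho b(\rho)$. Among such signals, the program therefore maximizes the total frequency of $(j+1)$-sets.

### 2.3 Failure of Euclidean Normalization

A more obvious treatment of mixed sizes scales every column to unit Euclidean length. This amounts to the price $\binom{|\tau|}{j}^{1/2}$. The following theorem determines what every power price achieves for small overlaps.

**Theorem 1.** *Fix $j\ge2$, an integer $0\le r\le j-2$ and a real $\theta$. Consider minimizing $\sum_\tau\binom{|\tau|}{j}^{\theta}|x_\tau|$ subject to $Ax=Ax_0$. This program uniquely recovers every signal with pairwise overlaps at most $r$, for all $n\ge k>j$, if and only if*

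$$\frac{r+1}{j}\le\theta<1 .$$

With unrestricted mixed sizes, Euclidean normalization thus tolerates overlaps only up to $\lfloor j/2\rfloor-1$. For every $j\ge3$ this is below the threshold $j-2$ of [1].

## 3 Exact Recovery Conditions

### 3.1 The Simplex-Free Condition

A *simplex* of a set family $F$ is a $(j+1)$-set $S$ such that, for every $v\in S$, some member of $F$ meets $S$ in exactly $S\setminus\{v\}$. For a signal, let $T_+$ and $T_-$ be the families of cliques with positive and negative weight.

**Simplex-free condition.**

- (S1) Neither $T_+$ nor $T_-$ has a simplex.
- (S2) No $j$-set lies both in a member of $T_+$ and in a member of $T_-$.

For nonnegative signals (S2) is vacuous. Any two of the $j+1$ cliques witnessing a simplex share at least $j-1$ vertices. Hence every signal with overlaps at most $j-2$ is simplex-free, whatever its signs and sizes.

**Theorem 2.** *Let $x_0$ be simplex-free and $b=Ax_0$. Then $x_0$ is the unique solution of $\mathcal P_{c,0}$. If all its cliques have size $k$, it is also the unique solution of $\mathcal P_{1,0}$.*

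The proof rests on two lemmas. Given a family $F$, call a set $S$ *covered* if it lies in a member of $F$. Its closure $\operatorname{cl}S$ is then the intersection of all members containing it. Let $L(F)$ be the family of *closed* cliques, that is, covered cliques equal to their closure.

**Lemma 1** (see [3, 4]). *If $F$ has no simplex, every set $S$ with $|S|\ge j$ has a $j$-subset lying in exactly the same members of $F$ as $S$.*

**Lemma 2.** *Let $F$ be a family of cliques with no simplex, and put $\gamma=1/(k(j+1))$. There is a function $w$ on $j$-sets, with values in $[0,1]$ and vanishing on uncovered sets, such that*

$$A^*w=c\ \text{ on }L(F),\qquad A^*w\le c-\gamma\ \text{ on all other cliques.}$$

### 3.2 Optimality of the Condition

Call $(T_+,T_-)$ the *pattern* of a signal. A class of patterns on $V$ is *hereditary* if it is closed under three operations:

- exchanging the two signs;
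- deleting a clique;
- intersecting all cliques with one set $U\subseteq V$, whenever the intersections are distinct and have size at least $j$.

An overlap bound defines a hereditary class. A class is *identifiable* if $A$ is injective on the set of signals with patterns in the class. Recovery by any method requires this.

**Theorem 3.** *The simplex-free patterns form a hereditary identifiable class, which contains every $(T,\emptyset)$ with $|T|\le j$. Conversely, let $\mathcal C$ be hereditary and identifiable.*

1. *If $\mathcal C$ contains every pattern with one clique, all its patterns satisfy* (S1).
2. *If $\mathcal C$ contains every $(T,\emptyset)$ with $|T|\le j$, all its patterns are simplex-free.*

So no method extends Theorem 2 to a larger hereditary class. This converse concerns classes, and it uses cliques of sizes $j$ and $j+1$. An individual signal with a simplex may still be recoverable.

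## 4 Stable Recovery with Bounded Noise

### 4.1 Stable Recovery Theorems

For a family $F$ of cliques, the containment matrix $Z(G,H)=\mathbb 1[G\subseteq H]$ on $L(F)$ is unitriangular. Its inverse $\mu$ is the Möbius function. Define

$$\kappa=\max_{F,\,H\in L(F)}\ \sum_{G\in L(F)}|\mu(G,H)|,\qquad C=4(j+1)kK^2\kappa,$$

where $F$ ranges over families with no simplex. Only subsets of $H$ matter in the sum, so $\kappa$ and $C$ depend only on $j$ and $k$. Lemma A-2 gives

$$1\le\kappa\le K\min\{2^{k-j},\,k^{\lceil j\ln K\rceil}\}.\tag{2}$$

**Theorem 4.** *Let $\delta\ge\epsilon$.*

1. *Let $x_0$ be any signal and $x$ any simplex-free signal with at most $s$ cliques. Every solution $\hat x$ of $\mathcal P_{c,\delta}$ satisfies*
$$\|\hat x-x_0\|_1\le C\big(s(\epsilon+\delta)+2\|x_0-x\|_1\big).$$
*If $x_0$ and $x$ are supported on $k$-sets, the same holds for $\mathcal P_{1,\delta}$, with $\kappa$ replaced by $1$.*
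2. *If $n\ge sk$, every estimator has $\ell_1$ error at least $\kappa\lfloor s/K\rfloor\epsilon$ for some nonnegative simplex-free signal with at most $s$ cliques and some noise bounded by $\epsilon$.*

For simplex-free $x_0$, taking $x=x_0$ gives the bound $Cs(\epsilon+\delta)$ for every $s$. When $\delta=\epsilon$, $s\ge K$ and $n\ge sk$, this is within a factor $O(jkK^3)$ of the best possible worst-case error.

Under the hypothesis of [1], we obtain the dependence on all parameters up to an absolute constant.

**Theorem 5.** *Let $x_0$ be supported on $s$ sets of size $k$ with pairwise overlaps at most $j-2$, and let $\delta\ge\epsilon$. Every solution $\hat x$ of $\mathcal P_{1,\delta}$ satisfies*

$$\|\hat x-x_0\|_1\le\frac{2k}{j}\,s(\epsilon+\delta).$$

*If $\delta=\epsilon$ and $n\ge2sk$, there is such an instance with a solution whose error is at least $\frac{k}{3j}\,s(\epsilon+\delta)$.*

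### 4.2 A Polynomial-Size Program for Cliques of Mixed Sizes

The program $\mathcal P_{c,\delta}$ has a column for every clique, which is too many when $k$ is large. The following algorithm keeps at most $\binom nj$ columns.

**Algorithm 1** (Screened Radon basis pursuit).

1. For each $\rho$ with $|b(\rho)|>3\epsilon$, let $N(\rho)$ consist of $\rho$ and all $v\notin\rho$ such that
$$\operatorname{sgn}(b(\rho))\,b(\rho')\ge|b(\rho)|-2\epsilon\quad\text{for every $j$-set }\rho'\subset\rho\cup\{v\}.$$
2. Among signals supported on the sets $N(\rho)$ of size at most $k$, return a minimizer of
$$\Phi(y)=\|y\|_c+2\sum_\rho\big(|(Ay-b)(\rho)|-\epsilon\big)_+ .$$

Step 2 is a linear program with $O(\binom nj)$ variables and constraints. For rational data, the running time is polynomial in $n^j$ and the input length, even when $k=n$.

**Theorem 6.** *If $x_0$ is simplex-free with $s$ cliques, the output $\hat y$ of Algorithm 1 satisfies $\|\hat y-x_0\|_1\le6Cs\epsilon$. In particular, recovery is exact when $\epsilon=0$.*

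No lower bound on the clique weights is assumed.

## 5 Application Examples

All weights in this section are positive and otherwise arbitrary.

### 5.1 Nested teams

A family in which any two groups are disjoint or nested has no simplex, because two witnesses would intersect without being nested. Hierarchies of any depth are therefore recovered. So are arbitrary families of intervals, since an interval cannot omit only a middle point of a set.

For $k=n$, consider the $\binom nj$ distinct cliques $\rho\cup\{1,\dots,\min\rho\}$. Each is an initial segment together with $j-1$ further points. If it contains the $j$ largest points of a $(j+1)$-set, it also contains the smallest, so there is no simplex. Here Theorem 2 recovers as many cliques as there are measurements. In contrast, overlaps of at most $j-2$ allow at most $\binom n{j-1}$ cliques.

### 5.2 Rankings with a common core

Fix a core of $k-j$ items and $j$ disjoint categories outside it. Let each list consist of the core and one item from each category. A simplex would lie within the categories and have two points in the same one. Some witness would contain both, which is impossible. The original program $\mathcal P_{1,0}$ therefore recovers $\lfloor(n-k+j)/j\rfloor^j$ such lists, with overlaps up to $k-1$.

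### 5.3 Communities in social networks

Take $j=2$, $k=4$ and the twelve *Les Misérables* communities in [1, Table 1]. They have two sizes, several overlap, and one is nested in another. By inspection, their only simplex is $\{24,27,29\}$, witnessed by the three student societies. If one of these three is removed, every positive weighting of the other eleven is recovered exactly from its pair frequencies. With all twelve present, Theorem 4 bounds the noiseless error by $2C$ times the least of the three weights.

## 6 Conclusion

With the price (1), Radon basis pursuit recovers every simplex-free signal exactly and stably, and no larger hereditary class of mixed-size patterns is identifiable. Screening reduces the program to $O(n^j)$ variables. The Möbius constant $\kappa$ in the error bound is unavoidable. We have bounded it quasi-polynomially in $k$ for fixed $j$, but have not determined its true growth.

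## References

[1] The source manuscript, on identifying common interest groups by Radon basis pursuit on homogeneous spaces. See [2] for an extended treatment.

[2] X. Jiang, Y. Yao, H. Liu and L. Guibas. Compressive network analysis. arXiv:1104.4605.

[3] H.-J. Bandelt and A. Dress. Weak hierarchies associated with similarity measures: an additive clustering technique. *Bull. Math. Biol.* 51 (1989), 133–166.

[4] H.-J. Bandelt and A. Dress. An order theoretic framework for overlapping clustering. *Discrete Math.* 136 (1994), 21–37.

[5] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory* 50 (2004).

[6] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory* 51 (2005).

[7] Y. Wang and J. Kleinberg. From graphs to hypergraphs: hypergraph projection and its remediation. arXiv:2401.08519.

[8] G. Bresler, C. Guo, Y. Polyanskiy and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.

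[9] A. Morgan and C. Guo. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268.

[10] G.-C. Rota. On the foundations of combinatorial theory I. Theory of Möbius functions. *Z. Wahrscheinlichkeitstheorie* 2 (1964).

[11] K. Adiprasito, E. Nevo and M. Tancer. On Betti numbers of flag complexes with forbidden induced subgraphs. *Math. Proc. Cambridge Philos. Soc.* 168 (2020).

## A. Appendix

### A.1 Notations

We write $S+v$ and $S-v$ for adding and removing a point. The unit signal at $\tau$ is $e_\tau$. For a family $L$, the restrictions of $h$ to $L$ and to its complement are $h_L$ and $h_{L^c}$. Each column of $A$ has at most $K$ ones, so $\|Ah\|_1\le K\|h\|_1$.

### A.2 Proof of Theorem 1

Put $t=r+1<j$.

**Sufficiency.** Let $t/j\le\theta<1$ and $T=\operatorname{supp}x_0$. The columns indexed by $T$ have disjoint supports. Set

$$w(\rho)=\operatorname{sgn}(x_{0,\sigma})\binom{|\sigma|}j^{\theta-1}\quad\text{if }\rho\subseteq\sigma\in T,$$

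and $w(\rho)=0$ otherwise. On $T$, the function $A^*w$ equals the price times the sign of $x_0$.

Take $\tau\notin T$, and put $m=|\tau|$ and $m_\sigma=|\tau\cap\sigma|$. Summing over those $\sigma\in T$ with $m_\sigma\ge j$,

$$|A^*w(\tau)|\le\sum_\sigma\binom{m_\sigma}j\binom{|\sigma|}j^{\theta-1}\le\sum_\sigma\binom{m_\sigma}j^{\theta}.\tag{3}$$

We claim that $|A^*w(\tau)|<\binom mj^\theta$. If $\tau\subsetneq\sigma$ for some $\sigma\in T$, there is one term, and the second inequality in (3) is strict.

Otherwise every $m_\sigma$ is less than $m$. The function $\phi(m)=\binom mj^\theta/\binom mt$ is strictly increasing for real $m\ge j$. Indeed,

$$(\ln\phi)'(m)=\theta\sum_{i=0}^{j-1}\frac1{m-i}-\sum_{i=0}^{t-1}\frac1{m-i}>0,$$

because the summands increase with $i$ and $\theta j\ge t$. No $t$-set lies in two members of $T$, so $\sum_\sigma\binom{m_\sigma}t\le\binom mt$. The last sum in (3) is therefore less than $\phi(m)\binom mt$, which proves the claim.

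Pairing a feasible signal with $A^*w$ shows that its cost is at least that of $x_0$, and strictly greater unless it is supported on $T$. The columns in $T$ are independent, so $x_0$ is the unique solution.

**Necessity.** Every $(j+1)$-set $S$ satisfies

$$Ae_S=\sum_{v\in S}Ae_{S-v}.\tag{4}$$

The two signals in (4) cost $(j+1)^\theta$ and $j+1$. Thus $e_S$ is not uniquely recovered when $\theta\ge1$.

Suppose $\theta<t/j$. We use the standard Reed–Solomon packing. Fix any $\ell\ge j$, let $q\ge\ell$ be a power of $2$, and choose $X\subseteq\mathbb F_q$ of size $\ell$. Put $V=X\times\mathbb F_q$ and $k=n=\ell q$. Let $x_0$ give weight $1$ to the graph over $X$ of each polynomial of degree at most $r$. These $q^t$ cliques have overlaps at most $r$, and $x_0$ costs $q^t\binom\ell j^\theta$.

For a $j$-set $J\subseteq X$, let $C_J\subseteq\mathbb F_q^J$ be the group of evaluation vectors. Let $b_J$ be the indicator of the sets $\{(i,a_i):i\in J\}$ with $a\in C_J$. Then $Ax_0=\sum_Jb_J$.

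Choose a uniformly random additive character of $\mathbb F_q^J$ that is trivial on $C_J$. It has the form $\prod_i\psi_i(a_i)$, with each $\psi_i$ taking values $\pm1$. Choose independent uniform signs $\xi_i$. Put $f(i,a)=\xi_i\psi_i(a)$ for $i\in J$, and $f=0$ elsewhere. Then

$$b_J(\rho)=\mathbb E\Big[\prod_{i\in J}\xi_i\prod_{v\in\rho}f(v)\Big].\tag{5}$$

Indeed, averaging over the signs gives zero unless $\rho$ has one point over each $i\in J$. In that case, averaging over the characters tests membership in $C_J$.

Fix $f$. For $\lambda\in[0,1]$, let the random set $\tau_\lambda$ contain each $v$ independently with probability $\frac12+(\lambda-\frac12)f(v)$. Then $\Pr[\rho\subseteq\tau_\lambda]$ is a polynomial in $\lambda$ of degree at most $j$. Its $j$-th finite difference gives

$$\prod_{v\in\rho}f(v)=\frac{j^j}{j!}\sum_{l=0}^j(-1)^{j-l}\binom jl\Pr[\rho\subseteq\tau_{l/j}].$$

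Substitute this in (5), and discard sets with fewer than $j$ points, which contribute nothing. We obtain $Ax_0=Ay$ with $\|y\|_1\le\binom\ell j(2j)^j/j!$. As $q\to\infty$, the cost of $y$ is $O(1+q^{j\theta})=o(q^t)$. So $x_0$ is not optimal for large $q$. ∎

### A.3 Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Take a minimal $S'\subseteq S$ lying in the same members as $S$. For each $v\in S'$, some member contains $S'-v$ and omits $v$. If $|S'|>j$, any $j+1$ points of $S'$ would form a simplex. So $|S'|\le j$, and any $j$-set between $S'$ and $S$ will do. ∎

In particular, every uncovered set of size at least $j$ has an uncovered $j$-subset. Also, every closed clique $G$ has a *generator*, a $j$-set $\rho_G$ with $\operatorname{cl}\rho_G=G$.

**Proof of Lemma 2.** For a covered $(j+1)$-set $S$, let $g(S)$ count the $j$-subsets $\rho\subset S$ with $S\subseteq\operatorname{cl}\rho$. Lemma 1 gives $1\le g(S)\le j+1$. Define

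$$u(\rho)=\begin{cases}\displaystyle\sum_{v\in\operatorname{cl}\rho\setminus\rho}\frac1{g(\rho+v)},&\rho\text{ covered},\\[2mm] k,&\rho\text{ uncovered},\end{cases}\qquad w=1-\frac uk .$$

A closure has at most $k$ points, so $0\le w\le1$. Also $w$ vanishes on uncovered sets.

Fix a clique $\tau$. Let $U_i$ count its uncovered $i$-subsets, and put

$$E=\sum_{\substack{\rho\subseteq\tau\\ \rho\text{ covered}}}\ \sum_{v\in\operatorname{cl}\rho\setminus\tau}\frac1{g(\rho+v)} .$$

In $\sum_{\rho\subseteq\tau}u(\rho)$, each covered $(j+1)$-subset $S$ of $\tau$ appears $g(S)$ times, with coefficient $1/g(S)$. The remaining terms add up to $E+kU_j$. Hence

$$k\big(c(\tau)-A^*w(\tau)\big)=\sum_{\rho\subseteq\tau}u(\rho)-\binom{|\tau|}{j+1}=E+kU_j-U_{j+1}.\tag{6}$$

Every uncovered $(j+1)$-set contains an uncovered $j$-set. A $j$-subset of $\tau$ lies in at most $k-j$ of its $(j+1)$-subsets. Thus $U_{j+1}\le(k-j)U_j$, and (6) is at least $E+jU_j$. There are three cases.

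- If $\tau$ is closed, then $E=U_j=U_{j+1}=0$, so $A^*w(\tau)=c(\tau)$.
- If $\tau$ is uncovered, then $U_j\ge1$.
- If $\tau$ is covered but not closed, Lemma 1 gives $\rho\subseteq\tau$ with $\operatorname{cl}\rho=\operatorname{cl}\tau\supsetneq\tau$. So $E\ge1/(j+1)$.

In the last two cases $c(\tau)-A^*w(\tau)\ge\gamma$. ∎

### A.4 Proof of Theorems 2 and 3

**Lemma A-1.** *Let $x$ be simplex-free and $y$ any signal. Let $\Delta$ be the sum of $|A(y-x)(\rho)|$ over the $j$-sets contained in a clique of $\operatorname{supp}x$. Then*

$$\|y-x\|_1\le\frac{C}{2K}\big(\|y\|_c-\|x\|_c+2\Delta\big).$$

*If $x$ and $y$ are supported on $k$-sets, $\kappa$ may be replaced by $1$ in $C$.*

**Proof.** Put $h=y-x$ and $\beta=\|y\|_c-\|x\|_c$. Apply Lemma 2 to $T_+$ and $T_-$ to obtain $w_+$ and $w_-$. Put $w=w_+-w_-$, $L_\pm=L(T_\pm)$ and $L=L_+\cup L_-$.

By (S2), the families $L_+$ and $L_-$ are disjoint, and $A^*w=\pm c$ on $L_\pm$. Off $L$, both $A^*w_+$ and $A^*w_-$ lie in $[0,c-\gamma]$, so $|A^*w|\le c-\gamma$. Moreover $\langle w,Ax\rangle=\|x\|_c$ and $|\langle w,Ah\rangle|\le\Delta$. Since $h=y$ off $L$,

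$$\gamma\|h_{L^c}\|_1\le\|y\|_c-\langle w,Ay\rangle=\beta-\langle w,Ah\rangle\le\beta+\Delta.\tag{7}$$

For each $G\in L_\pm$, choose a generator $\rho_G$ with respect to $T_\pm$. These generators are distinct. By (S2), a set $H\in L$ contains $\rho_G$ exactly when it belongs to the same family $L_\pm$ and contains $G$. Let $Z$ be the block diagonal containment matrix of $L_+$ and $L_-$. Then

$$(Zh_L)(G)=(Ah)(\rho_G)-(Ah_{L^c})(\rho_G).$$

It follows that

$$\|h_L\|_1\le\kappa\|Zh_L\|_1\le\kappa\big(\Delta+K\|h_{L^c}\|_1\big).\tag{8}$$

Combining (7) and (8), and using $\beta+\Delta\ge0$, we get

$$\|h\|_1\le\frac{1+\kappa K}{\gamma}(\beta+\Delta)+\kappa\Delta\le\frac{2\kappa K}{\gamma}(\beta+2\Delta).$$

This is the claim, because $2\kappa K/\gamma=C/(2K)$.

If $h$ is supported on $k$-sets, then $(Zh_L)(G)=h_G$ for each $k$-set $G\in L$. So (8) holds with $1$ in place of $\kappa$. ∎

**Proof of Theorem 2.** A solution $y$ of either program has $Ay=Ax_0$ and $\|y\|_c\le\|x_0\|_c$. Lemma A-1 gives $y=x_0$. ∎

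**Proof of Theorem 3.** Each of the three operations preserves (S1) and (S2). Theorem 2 gives identifiability. A simplex needs $j+1$ distinct witnesses, so a family of at most $j$ cliques has none.

For part 1, suppose a pattern in $\mathcal C$ violates (S1). After exchanging signs if necessary, $T_+$ has a simplex $S$. Keep only $j+1$ witnesses and intersect them with $S$. This shows that the pattern of $\sum_{v\in S}e_{S-v}$ lies in $\mathcal C$. So does the pattern of $e_S$, and (4) contradicts identifiability.

For part 2, it remains to prove (S2). Suppose $\sigma\in T_+$ and $\sigma'\in T_-$ share a $j$-set $\rho$. They are distinct, so after exchanging signs and names we may take $v\in\sigma\setminus\sigma'$. Keep these two cliques and intersect them with $S=\rho+v$. The pattern of $e_S-e_\rho$ then lies in $\mathcal C$. By (4), this signal has the same data as $\sum_{v'\in\rho}e_{S-v'}$, which has $j$ positive cliques. This again contradicts identifiability. ∎

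### A.5 Proof of Theorem 4

**Part 1.** The signal $x_0$ is feasible, so

$$\|\hat x\|_c-\|x\|_c\le\|x_0\|_c-\|x\|_c\le K\|x_0-x\|_1 .$$

The cliques of $x$ contain at most $sK$ sets of size $j$, and $\|A(\hat x-x_0)\|_\infty\le\epsilon+\delta$. Hence, for $y=\hat x$,

$$\Delta\le sK(\epsilon+\delta)+K\|x_0-x\|_1 .$$

Lemma A-1 gives $\|\hat x-x\|_1\le C\big(s(\epsilon+\delta)+\frac32\|x_0-x\|_1\big)$. The triangle inequality and $C\ge2$ finish the proof. The statement for $k$-sets follows in the same way from the last assertion of that lemma.

**Part 2.** Choose $F$ and $H$ attaining $\kappa$, and let $L_H$ be the family of closed cliques inside $H$. Its members have distinct generators, so $|L_H|\le K$. It has no simplex: if an intersection of members of $F$ meets $S$ in exactly $S-v$, then so does one of those members.

Put $h_G=\mu(G,H)$ on $L_H$ and $h=0$ elsewhere, so that $\|h\|_1=\kappa$. For covered $\rho$,

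$$(Ah)(\rho)=\sum_{G\supseteq\operatorname{cl}\rho}\mu(G,H)=\mathbb 1[\operatorname{cl}\rho=H].$$

For uncovered $\rho$ we have $(Ah)(\rho)=0$.

Place $\lfloor s/K\rfloor$ copies of $L_H$ on disjoint vertex sets, and let $\bar h$ be the sum of the copies of $h$. Witnesses of a simplex intersect pairwise, so the union of the copies has no simplex. Let $x$ be a large positive constant on this union.

Both signals $x\pm\epsilon\bar h$ are nonnegative and simplex-free, and both can produce the observation $b=Ax$. Their distance is $2\kappa\lfloor s/K\rfloor\epsilon$. Any estimator errs by at least half of this on one of them. ∎

It remains to bound $\kappa$. We use the classical closure formula for Möbius functions [10], and a deletion and link recursion of the kind used in [11].

**Lemma A-2.** *The bounds (2) hold.*

**Proof.** The lower bound follows from $\mu(H,H)=1$.

For a family $\mathcal E$ of subsets of a set $U$, let $\chi(U,\mathcal E)$ be the sum of $(-1)^{|S|}$ over all $S\subseteq U$ lying in no member of $\mathcal E$. Suppose $\mathcal E$ has no simplex and $|\mathcal E|<(j/(j-1))^d$ for an integer $d\ge0$. We claim that

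$$|\chi(U,\mathcal E)|\le\sum_{i=0}^d\binom{|U|}i.\tag{9}$$

We use induction on $|U|$. If $\mathcal E$ is empty, then $|\chi|\le1$. If $U\in\mathcal E$, then $\chi=0$. These cases include $U=\emptyset$.

Otherwise $d\ge1$, and $U$ has a nonempty uncovered subset with at most $j$ points: use Lemma 1, or $U$ itself if $|U|<j$. Some point $v$ of this subset is missed by at least $|\mathcal E|/j$ members. Splitting the sum according to whether $v\in S$ gives

$$\chi(U,\mathcal E)=\chi\big(U-v,\{B-v:B\in\mathcal E\}\big)-\chi\big(U-v,\{B-v:v\in B\in\mathcal E\}\big).$$

Neither new family has a simplex, and the second has fewer than $(j/(j-1))^{d-1}$ members. Induction and Pascal's identity prove (9).

For closed cliques $G\subseteq H$ we have

$$\mu(G,H)=\sum_{\substack{G\subseteq S\subseteq H\\ \operatorname{cl}S=H}}(-1)^{|S\setminus G|}.$$

Indeed, summing the right side over the closed $H$ inside a closed $H'$ gives $\sum_{G\subseteq S\subseteq H'}(-1)^{|S\setminus G|}=\mathbb 1[G=H']$. Consequently $\mu(G,H)=\chi(H\setminus G,\mathcal E)$, where

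$$\mathcal E=\{H'\setminus G:\ H'\in L(F),\ G\subseteq H'\subsetneq H\}.$$

As in part 2 above, $\mathcal E$ has no simplex and has fewer than $K$ members. Since $j/(j-1)\ge e^{1/j}$, we may take $d=\lceil j\ln K\rceil$ in (9). The right side of (9) is at most $\min\{2^{|U|},(|U|+1)^d\}$, and $|U|\le k-j$. Summing over the at most $K$ choices of $G$ proves (2). ∎

### A.6 Proof of Theorem 5

The next count is equivalent to the known lower bound on the number of bases of a paving matroid. We include a direct proof.

**Lemma A-3.** *Let $T$ consist of $k$-sets with overlaps at most $j-2$. Every $k$-set $\tau\notin T$ satisfies*

$$\frac1K\sum_{\sigma\in T}\binom{|\sigma\cap\tau|}{j}\le1-\frac jk .$$

**Proof.** The sum counts the covered $j$-subsets of $\tau$. It suffices to find $\binom{k-1}{j-1}=jK/k$ uncovered ones.

Fix $v\in\tau$, and let $Q$ range over the $(j-1)$-subsets of $\tau-v$. If $Q+v$ is uncovered, assign it to $Q$. Otherwise $Q+v\subseteq\sigma_Q$ for some $\sigma_Q\in T$. Choose $v_Q\in\tau\setminus\sigma_Q$ and assign $Q+v_Q$. This set avoids $v$. It is uncovered, since a member containing it would differ from $\sigma_Q$ and share $Q$ with it.

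The only possible collision is $Q+v_Q=Q'+v_{Q'}$ with $Q\ne Q'$. Then $v_Q\in Q'\subseteq\sigma_{Q'}$, so $\sigma_Q\ne\sigma_{Q'}$. But these members share the $j-1$ points of $(Q\cap Q')+v$, a contradiction. ∎

Equality holds when $\tau$ meets a member of $T$ in $k-1$ points. So for nonempty $T$ and $n>k$, the irrepresentable constant of [1] is exactly $1-j/k$.

**Upper bound.** Put $T=\operatorname{supp}x_0$, $h=\hat x-x_0$ and $\eta=\epsilon+\delta$. Feasibility of $x_0$ and optimality of $\hat x$ give $\|Ah\|_\infty\le\eta$ and $\|h_{T^c}\|_1\le\|h_T\|_1$. Averaging $Ah$ over the $j$-subsets of $\sigma\in T$ gives

$$|h_\sigma|\le\eta+\frac1K\sum_{\tau\notin T}\binom{|\sigma\cap\tau|}j|h_\tau| .$$

Summing over $\sigma$ and using Lemma A-3, we get $\|h_T\|_1\le s\eta+(1-j/k)\|h_T\|_1$. Thus $\|h\|_1\le2\|h_T\|_1\le2ks\eta/j$.

**Lower bound.** Let $\delta=\epsilon$. Take disjoint $k$-sets $\sigma_1,\dots,\sigma_s$ and $x_0=M\sum_ie_{\sigma_i}$ with $M$ large. If $|A^*w|\le1$ on all $k$-sets, every feasible $y$ satisfies

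$$\|y\|_1\ge\langle w,b\rangle-\epsilon\|w\|_1.\tag{10}$$

Suppose first that $k<3j$. Put $b=(M-\epsilon)\sum_iAe_{\sigma_i}$ and $w=K^{-1}\sum_iAe_{\sigma_i}$. The feasible signal $(M-2\epsilon)\sum_ie_{\sigma_i}$ attains (10), so it is a solution. Its error is $s\eta\ge ks\eta/(3j)$.

Now let $k\ge3j$. Split $\sigma_i=P_i\sqcup D_i$, with $|D_i|=d=\lfloor k/3\rfloor$ and $|P_i|=m=k-d$. For a $k$-set $\tau$, put $a_i=|\tau\cap P_i|$, $a=\sum_ia_i$ and

$$p(\tau)=\sum_i\left[\frac{\binom{a_i}j}{\binom mj}-\frac{\binom{a_i}{j-1}}{\binom m{j-1}}\cdot\frac{a-a_i}{4m}\right].$$

Both $\binom{a_i}j$ and $\binom{a_i}{j-1}(a-a_i)$ count $j$-subsets of $\tau$ of a fixed type inside $P=\bigcup_iP_i$. Hence $p=A^*w$ for some $w$ supported on the $j$-subsets of $P$. Also $p(\sigma_i)=1$.

We check that $|p|\le1$. Put $u_i=a_i/m\in[0,1]$ and $u=\sum_iu_i\le3/2$. The ratio $q_i=\binom{a_i}{j-1}/\binom m{j-1}$ satisfies $q_i\le u_i$ and $\binom{a_i}j/\binom mj\le q_iu_i$. In particular $p\ge-u^2/4>-1$.

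For the other side, let $I=\{i:u_i>(u-u_i)/4\}$ and $u'=\sum_{i\in I}u_i\le u$. Then

$$p\le\sum_{i\in I}u_i\Big(u_i-\frac{u'-u_i}4\Big)=\frac54\sum_{i\in I}u_i^2-\frac{u'^2}4 .$$

If $u'\le1$, this is at most $u'^2\le1$. Otherwise $u'=1+\lambda$ with $0<\lambda\le1/2$. Convexity gives $\sum_{i\in I}u_i^2\le1+\lambda^2$, so $p\le1+\lambda^2-\lambda/2\le1$.

Give each $v\in\bigcup_iD_i$ its own unused vertex $v'$, which is possible because $n\ge2sk$. Put

$$h=\frac{2\epsilon}j\sum_i\sum_{v\in D_i}\big(e_{\sigma_i-v+v'}-e_{\sigma_i}\big).$$

For $\rho\subseteq\sigma_i$ we have $(Ah)(\rho)=-2\epsilon|\rho\cap D_i|/j$. At every other $\rho$ the value is $0$ or $2\epsilon/j$. So $\|Ah\|_\infty\le2\epsilon$. Moreover $Ah$ vanishes on the $j$-subsets of $P$.

Take $b=A(x_0+h/2)+\epsilon\operatorname{sgn}w$. Both $Ax_0$ and $A(x_0+h)$ are within $\epsilon$ of $b$ in the maximum norm. The right side of (10) equals $sM$, which is $\|x_0+h\|_1$ for large $M$. So $x_0+h$ is a solution, and its error is $2ds\eta/j\ge ks\eta/(3j)$. ∎

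### A.7 Proof of Theorem 6

We first show that screening keeps every clique $\sigma$ with $|x_{0,\sigma}|>4\epsilon$. By symmetry, assume $\sigma\in T_+$. Let $\rho$ be a generator of $\sigma$ with respect to $T_+$, and put $a=Ax_0$. By (S2), $a(\rho)\ge x_{0,\sigma}$, so $b(\rho)>3\epsilon$.

Let $v\in\sigma\setminus\rho$. Every $j$-set $\rho'\subset\rho+v$ lies in all positive cliques containing $\rho$, and in no negative clique. Hence $a(\rho')\ge a(\rho)$ and $b(\rho')\ge b(\rho)-2\epsilon$. So $v\in N(\rho)$.

Let $v\notin\sigma$. Lemma 1 gives a $j$-set $\rho'\subset\rho+v$ lying in the same positive cliques as $\rho+v$. All of these contain $\rho$, and $\sigma$ is not among them. Hence $a(\rho')\le a(\rho)-x_{0,\sigma}$ and $b(\rho')<b(\rho)-2\epsilon$. So $v\notin N(\rho)$, and we conclude that $N(\rho)=\sigma$.

Let $x'$ be obtained from $x_0$ by deleting all weights of magnitude at most $4\epsilon$. It is a candidate in Step 2, so

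$$\Phi(\hat y)\le\Phi(x')\le\|x_0\|_c+2\|A(x_0-x')\|_1\le\|x_0\|_c+8Ks\epsilon .$$

Apply Lemma A-1 with $x=x_0$ and $y=\hat y$. The sum defining $\Delta$ has at most $Ks$ terms, so

$$\Delta\le\sum_\rho\big(|(A\hat y-b)(\rho)|-\epsilon\big)_++2Ks\epsilon .$$

Therefore

$$\|\hat y\|_c-\|x_0\|_c+2\Delta\le\Phi(\hat y)-\|x_0\|_c+4Ks\epsilon\le12Ks\epsilon,$$

and the lemma gives $\|\hat y-x_0\|_1\le6Cs\epsilon$. ∎
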